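\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\PV}{\mathsf{PV}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\stag}{\mathsf{tag}}

\begin{document}
\title{Diffusion Watermarking at Shannon Capacity Against Efficient Removal Adversaries Who Hold an Obfuscated Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Undetectable latent-based watermarks have recently been secured against removal adversaries who query the detector. Those proofs do not cover an adversary who has the detector's code. We construct a watermark whose detector can be published, at no asymptotic cost in payload or robustness. For any constant $0<\rho<1$, it embeds messages in a $d$-dimensional Gaussian latent at any constant rate below $\frac12\log_2\frac{1}{1-\rho^2}$ bits per dimension. No polynomial-time adversary holding the detector can remove a message while keeping cosine similarity at least $\rho$ with the issued latent, or forge a detection. The rate is optimal even against white noise alone. Samples are undetectable to anyone without the detector. We assume indistinguishability obfuscation, injective pseudorandom generators and subexponentially hard LPN. The removal and forgery guarantees require the messages to be chosen before the key. The construction also gives binary pseudorandom codes with a public decoder that approach rate $1-H(p)$ against a fraction $p$ of efficiently chosen errors, under the same conditions.
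\end{abstract}

\section{Introduction}

A latent diffusion model turns a Gaussian starting point into an image. Sampling this point from a pseudorandom code (PRC) \cite{cg} yields an undetectable watermark \cite{gzs}. Resistance to removal is a separate property. Lee, Fang, Wang and Chang \cite{bh} showed that an exposed decision boundary allows removal with far less distortion than white noise needs, and proposed hiding the boundary behind a secret rotation. Lee and Chang then studied adversaries with batched detector access \cite{lc1} and with adaptive access \cite{lc2}. The goal throughout this line of work is that no efficient adversary should do better than white noise.

In \cite{lc1}, detector access is motivated by public interfaces, reverse engineering and leaks. The formal models cover only the interface. A leaked or published detector is a program, and its owner can inspect it. For the PRC of \cite{cg}, the detection key immediately suggests a cheap attack \cite{cggmw}. Christ et al.\ \cite{cggmw} gave PRCs that tolerate such an adversary. They rely on the new permuted codes conjecture, and on an efficient worst-case decoder for the underlying code. We know of no such decoder that reaches the capacity of the Gaussian or the binary channel.

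We ask how much a watermark must give up when its detector is public. Under established cryptographic assumptions, and for messages chosen independently of the key, the answer is asymptotically nothing. White noise that reduces the cosine similarity to $\rho$ limits the payload of every undetectable watermark to
\[
C(\rho)=\tfrac12\log_2\frac{1}{1-\rho^2}
\]
bits per dimension. We achieve every smaller rate against all efficient adversaries who hold the detector.

Our scheme keeps the two-level design of \cite{lc1}. A header under a long-term key carries a nonce, and the nonce determines a one-time transformation of the payload. As in \cite{aacdg,lc2}, the detector regenerates the issued latent and compares it with its input. We publish this detector using indistinguishability obfuscation (iO). The difficulty is that the detector still makes mistakes on rare inputs, and iO only hides the differences between programs that agree on \emph{every} input. Three ideas overcome this.

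First, we derive the detector's secret choices from short seeds through a list-recoverable code. For each input, the seeds that cause a mistake can then be listed efficiently, and we show that iO hides mistakes of this kind. Second, a random LPN matrix has a polynomial-size worst-case decoder, although we cannot find it efficiently. The real detector can be viewed as a small sample from that decoder, which appears only in the proof. Third, at capacity the header must be short, so its position must be hidden from the holder of a program that reads it. We add a second header that the real detector never reads. The proof uses each header to hide the other.

Our contributions are as follows.
\begin{enumerate}
\item A threat model, REM4, in which the adversary holds the detector and tries either to remove or to forge a watermark (Section~\ref{sec:setup}).
\item A general method for hiding the mistakes of a sampling-based decoder with iO (Section~\ref{sec:tools}).
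\item An undetectable, REM4-secure watermark at every rate below $C(\rho)$, from iO, injective pseudorandom generators and subexponential LPN (Theorem~\ref{thm:main}). No higher rate is possible (Proposition~\ref{prop:limit}).
\item The corresponding result for binary PRCs at every rate below $1-H(p)$ (Theorem~\ref{thm:binary}).
\end{enumerate}
These are asymptotic results about latent-space perturbations. We report no implementation.

\section{Background}

\subsection{Latent-Based Watermarking}
The provider replaces the starting point $Y\sim\cN(0,I_d)$ with a keyed sample. To detect the watermark, one approximately inverts the diffusion process and passes the resulting latent $y$ to a detector. Following \cite{lc2}, we measure distortion by the angle between $y$ and $Y$. We write $\cos(y,Y)=\ip{y}{Y}/(\|y\|\|Y\|)$, with value $0$ if either vector is zero.

\subsection{Conventions}
The dimension $d=n^2$ is a power of $4$ and serves as the security parameter. We view a latent as $n$ \emph{rows} $Y_1,\dots,Y_n$ of length $n$, and write $Y(k)$ for a single coordinate. Efficient adversaries are polynomial-size circuits. ``W.o.p.'' means except with probability negligible in $d$. Inequalities are claimed for large $d$.

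Latents have fixed-point entries with a polynomial number of bits, at least $\log^2 d$ of them after the point. A ``Gaussian'' latent is a rounded Gaussian. Real operations and samplers are implemented by fixed deterministic circuits acting on their coins, with negligible numerical and statistical error.

\subsection{Assumptions}\label{sec:assume}
\begin{enumerate}
\item \emph{iO} \cite{barak,jls}. There is an efficient compiler $\iO$ that preserves the function computed by a circuit. Its outputs on any two equivalent circuits of equal size are computationally indistinguishable.
\item \emph{Injective PRG.} There is an injective pseudorandom generator $\mathsf{PRG}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. One-way permutations suffice.
\item \emph{Subexponential LPN} \cite{yz,cg}. Fix any constant $0<\eta<1/2$. Let $G\in\F_2^{n\times g}$ and $s\in\F_2^g$ be uniform, where $n\le 2^{O(\sqrt g)}$, and let $e\sim\mathrm{Ber}(\eta)^n$. Circuits of size $2^{O(\sqrt g)}$ distinguish $(G,Gs+e)$ from uniform with advantage only $2^{-\omega(\sqrt g)}$.
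\end{enumerate}
We use $g=\Theta(\log^2 d)$, so efficient adversaries have negligible advantage against LPN. The second assumption gives existentially unforgeable signatures \cite{rompel} and puncturable PRFs $F_K$ \cite{sw}. A key punctured at $\nu^*$ evaluates $F_K$ everywhere else, while $F_K(\nu^*)$ remains pseudorandom.

We also use the following property of folded Reed--Solomon codes \cite{gr,gw}. For all constants $\delta>0$ and $L$, there is a folding parameter $f_0$ such that the following holds whenever $f_0N<|\F|$. Given a list of at most $L$ symbols for each position of the code of length $N$ and rate $1-2\delta$ over $\F^{f_0}$, one can find all codewords that meet at least $(1-\delta)N$ lists in time $|\F|^{O(1)}$.

\section{Problem Setup}\label{sec:setup}

A scheme of rate $R$ has three polynomial-time algorithms. $\mathsf{KeyGen}$ outputs a sampling key $sk$ and a detector $pk$. $\mathsf{Sample}(sk,m)$ outputs a latent for a message $m$ of $\lfloor Rd\rfloor$ bits. $\mathsf{Decode}(pk,y)$ outputs a set of messages. A set is needed because an average of two samples can be close to both.

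\subsection{Threat Model}
Table~\ref{tab:models} places our removal game in the hierarchy of \cite{lc1}.

\begin{table}[t]
\centering
\caption{Access available to a removal adversary.}\label{tab:models}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Studied in & Access besides samples\\
\midrule
REM1 & \cite{bh} & none\\
REM2 & \cite{lc1} & one batch of detector queries\\
REM3 & \cite{lc2} & adaptive detector queries\\
REM4 & this paper & the detector's code\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{IND1: Undetectability}
An efficient adversary without $pk$ cannot distinguish the oracle $\mathsf{Sample}(sk,\cdot)$ from an oracle returning independent Gaussian latents. It may choose the messages adaptively.

\subsubsection{REM4: Detector in Hand}
The game at threshold $\rho$ is as follows.
\begin{enumerate}
\item The adversary chooses polynomially many messages $m_1,\dots,m_q$.
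\item The challenger runs $\mathsf{KeyGen}$ and returns $pk$ and the samples $Y^{(i)}\gets\mathsf{Sample}(sk,m_i)$.
\item The adversary outputs a latent $y$. It wins if
\[
\mathsf{Decode}(pk,y)\ne\{m_i:\cos(y,Y^{(i)})\ge\rho\}.
\]
\end{enumerate}
A scheme is \emph{REM4-secure} if every efficient adversary wins with negligible probability. A missing message is a removal, and an extra message is a forgery. The adversary can run $pk$ itself, so adaptive detector queries are included.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assume}, for all constants $0<\rho<1$ and $0<R<C(\rho)$, there is a scheme of rate $R$ that is IND1-secure and REM4-secure at threshold $\rho$.
\end{theorem}

\subsection{The White-Noise Limit}
The rate is optimal by Shannon's converse.

\begin{proposition}\label{prop:limit}
Suppose an IND1-secure scheme of rate $R$ recovers a uniform message with probability $1-o(1)$ under every constant level of white noise whose cosine similarity tends to a value above $\rho$. Then $R\le C(\rho)$.
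\end{proposition}
\begin{proof}
By IND1, $\|Y\|^2=(1+o(1))d$ w.o.p. Replace $Y$ by zero in the remaining event. For Gaussian $Z$, the cosine between $Y+\varsigma Z$ and $Y$ tends to $\rho'=(1+\varsigma^2)^{-1/2}$. Given the keys, the mutual information between $m$ and $Y+\varsigma Z$ is at most $(C(\rho')+o(1))d$. The decoder outputs polynomially many messages. So for $\rho'>\rho$, Fano's inequality bounds the same information below by $(R-o(1))d$. Let $\rho'$ decrease to $\rho$.
\end{proof}

\section{Hiding the Mistakes of a Detector}\label{sec:tools}

Let $\ell$ be the largest power of two not exceeding $n^{1/8}$. Seeds and nonces have $\lambda=\lfloor d^{c}\rfloor$ bits. The constant $c>0$ is small enough that $\lambda\le\ell^{1/10}$ and that signatures with security parameter $\lambda$ have at most $n$ bits.

The first lemma is list recovery for Parvaresh--Vardy codes \cite{pv,guv}. The lists may be much longer than the code. Appendix~\ref{app} recalls the short proof.

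\begin{lemma}[List recovery]\label{lem:pv}
Let $N_0\in\{\ell,n\}$, and let $N$ be polynomial in $d$. There are a polynomial $Q>N$ and an efficient code $\PV:\{0,1\}^\lambda\to[Q]^{N_0}$ with the following property. Given a list of at most $N$ symbols per position, a deterministic polynomial-time algorithm finds every seed whose codeword meets at least $N_0^{1/3}$ lists.
\end{lemma}

We call the randomness for one run of a randomized procedure a \emph{hint}. A \emph{table} has $\ell$ \emph{slots}, each holding $Q$ independent hints. A seed $\alpha$ \emph{selects} hint number $\PV(\alpha)_j$ in slot $j$.

\begin{lemma}[Tables]\label{lem:table}
Consider at most $2^N$ tests, where $d\le N\le d^{O(1)}$. Suppose a random hint fails each test with probability at most a negligible $\varepsilon$. Take $Q$ from Lemma~\ref{lem:pv}. Then w.o.p., for every test, every slot contains fewer than $N$ failing hints.
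\end{lemma}
\begin{proof}
The probability of the opposite event is at most $\ell\,2^N\binom QN\varepsilon^N\le\ell(2Q\varepsilon)^N$.
\end{proof}

So if failure is efficiently recognizable, we can efficiently list all seeds that select at least $\ell^{1/3}$ failing hints. This holds for every input and allows a different test in each slot. The next lemma turns such a list into security.

\begin{lemma}[Listable exceptions]\label{lem:hide}
Let $\mathsf{aux}$ be a random string of polynomial length, not necessarily efficiently samplable. Suppose it specifies circuits computing $\sC(y)$, $\sC_\alpha(y)$ as a function of $(\alpha,y)$, and a list of seeds $\cL(y)$. Suppose that w.o.p., for all $\alpha$ and $y$,
\[
\sC_\alpha(y)\ne\sC(y)\ \Longrightarrow\ \alpha\in\cL(y).
\]
If $\alpha$ is uniform and independent of $\mathsf{aux}$, then, after padding, $(\mathsf{aux},\iO(\sC_\alpha))$ is indistinguishable from $(\mathsf{aux},\iO(\sC))$.
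\end{lemma}
\begin{proof}
Define $\sC'[v]$ as follows. On input $y$, it looks for $\alpha'\in\cL(y)$ with $\mathsf{PRG}(\alpha')=v$. It outputs $\sC_{\alpha'}(y)$ if it finds one, and $\sC(y)$ otherwise.

By injectivity, $\sC'[\mathsf{PRG}(\alpha)]$ is equivalent to $\sC_\alpha$. It contains $\alpha$ only through $\mathsf{PRG}(\alpha)$, which we may therefore replace by a uniform $v$. W.o.p.\ $v$ has no preimage, and then $\sC'[v]$ is equivalent to $\sC$. We apply iO security to the two equivalences. Each reduction takes $\mathsf{aux}$ as advice.
\end{proof}

\section{Proposed Watermark Construction}

\subsection{Parameters}
Choose constants $0<\delta<\rho/4$ and $R_1$ with
\[
R/(1-2\delta)<R_1<C(\rho-3\delta).
\]
Set $M=\lceil32/\delta^2\rceil$ and $\kappa=\rho/(8M)$.

Let $V_0$ be a sum of $P$ uniform signs divided by $\sqrt P$. Its quantile coupling with a standard Gaussian has mean squared error tending to zero as $P\to\infty$. This follows from the central limit theorem and the equality of second moments. Fix a constant $P$ for which the error is at most $\kappa^2/16$, and set
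\[
\eta=\kappa^2/(32P),\qquad \gamma=\kappa/\sqrt P.
\]
Let $t$ be the largest even integer with $\gamma^{-t}\le n^{1/10}$, and let $g=\lfloor t\log_2 n/12\rfloor=\Theta(\log^2 d)$.

\subsection{Components}

\subsubsection{Payload code}
Let $L$ be a sufficiently large constant, depending on $\rho$, $\delta$ and $R_1$. Let $f_0$ be the folding parameter for $(\delta,L)$. Let $b=\Theta(\log d)$ be the least power of two for which the field $\F$ of size $2^{\lfloor R_1b/f_0\rfloor}$ has more than $f_0d$ elements. The outer code is the folded Reed--Solomon code of length $d/b$ and rate $1-2\delta$. It encodes $((1-2\delta)R_1-o(1))d$ bits, which leaves room for a message, a signature and a $\lambda$-bit tag. Unused bits are set to zero.

The inner code assigns a unit vector $v_\xi\in\mathbb R^b$ to each $\xi\in\F^{f_0}$. We require that no vector have cosine at least $\rho-2\delta$ with more than $L$ of them. Appendix~\ref{app} constructs such a code.

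\subsubsection{One-time shuffle}
The shuffle partitions the $d$ coordinates into \emph{cells} of size $b$, using $J=\log_2(d/b)$ layers. Before layer $l$, the coordinates form a list that is cut into consecutive \emph{parts} of length $d/2^{l-1}$. Consecutive entries are paired. One bit per pair decides which entry goes to the left half of its part and which to the right half. These halves are the parts of the next layer.

At each layer, also cut the list into $\ell$ \emph{segments} of length $s_0=d/\ell$. A \emph{shuffle hint} is a uniform string of $s_0/2$ bits. Layer $l$ has its own table and a seed $\beta_l$. The hint selected in slot $j$ sets the bits of segment $j$.

A \emph{piece} is a nonempty intersection of a part and a segment. All pieces in a layer have the same length $\mu$. For a real function $f$ on a segment, let $\mathrm{disc}(f)$ be the sum, over its pieces, of the absolute difference between the total of $f$ sent left and the total sent right. The hint \emph{fails} for $f$ if
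\begin{equation}\label{eq:disc}
\mathrm{disc}(f)>\sqrt{2s_0/\mu}\,\|f\|_2+s_0^{2/3}\|f\|_\infty,
\end{equation}
with norms taken over the segment.

By Cauchy--Schwarz, the first term bounds the expectation of $\mathrm{disc}(f)$. One bit changes $\mathrm{disc}(f)$ by at most $4\|f\|_\infty$. So by McDiarmid's inequality, a random hint fails with probability at most $\exp(-s_0^{1/3}/4)$. Lemma~\ref{lem:table} therefore applies, with one test for each triple of fixed-precision functions.

\subsubsection{Header positions}
A \emph{row hint} is a uniform set of $\lceil\sqrt n\rceil$ rows. There is one test for each set $\Gamma$ of at least $\kappa n/2$ rows. A hint fails this test if it contains fewer than $n^{1/3}$ rows of $\Gamma$. This has probability $e^{-\Omega(\sqrt n)}$, so Lemma~\ref{lem:table} applies.

Seeds $\alpha_1,\alpha_2$ each select $\ell$ hints from the row table. Let $T_1,T_2$ be the two unions, so that $|T_i|\le2n^{5/8}$. Header $2$ occupies $S_2=T_2$, and header $1$ occupies $S_1=T_1\setminus T_2$.

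\subsubsection{Header rows}
Let $\PV_0:\{0,1\}^\lambda\to\Sigma^n$ be the code of Lemma~\ref{lem:pv} with $N_0=N=n$. The key contains a uniform pad $c_\sigma\in\F_2^n$ for each $\sigma\in\Sigma$, and two matrices $G_1,G_2\in\F_2^{n\times g}$.

To encode $\sigma$ under $G$, draw uniform $s_a\in\F_2^g$ and $e_a\sim\mathrm{Ber}(\eta)^n$ for $a=1,\dots,P$. Form the sign vectors
\[
\bar w_a=(-1)^{Gs_a+c_\sigma},\qquad w_a=(-1)^{Gs_a+c_\sigma+e_a}.
\]
Put $V=P^{-1/2}\sum_a w_a$ and $\bar V=P^{-1/2}\sum_a\bar w_a$. Sample each output coordinate from the Gaussian side of the quantile coupling, conditioned on the corresponding coordinate of $V$.

If the $w_a$ are independent and uniform, the output is Gaussian. We call it \emph{typical} if it is within distance $\kappa\sqrt n$ of $\bar V$.

\subsubsection{Parity checks}
Let $W(G)$ be the set of tuples in $[n]^t$ that index rows of $G$ summing to zero. A \emph{check hint} for $G$ consists of $\lceil n^{1/4}\rceil$ independent uniform elements of $W(G)$. We cannot efficiently sample these hints for a given $G$, but we can plant a few, as in \cite{cg}.

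\subsection{Watermark Scheme}

\subsubsection{KeyGen}
Sample a puncturable PRF key $K$, signature keys, the inner code, the pads, the row table and the shuffle tables. Sample $\ell$ lists $h_1,\dots,h_\ell$, each of $\lceil n^{1/4}\rceil$ uniform tuples in $[n]^t$. Choose $G_1$ uniformly subject to all these tuples lying in $W(G_1)$. Choose $G_2$ uniformly.

All of these values form $sk$. Publish $pk=\iO(\mathsf D)$ for the circuit $\mathsf D$ below, which does not contain the signing key. The circuit is padded to the size of the largest circuit in the proof. That size does not depend on the number of samples.

\subsubsection{Sample}
For a nonce $\nu$, the coins $\omega=F_K(\nu)$ specify:
\begin{itemize}
\item the seeds $\alpha_1,\alpha_2,\beta_1,\dots,\beta_J$;
\item a Haar rotation $O_I\in O(b)$ and a radius $r_I\sim\chi_b$ for each cell;
\item the coins for the header rows;
\item strings $\Delta_0,\dots,\Delta_{k_0}\in\{0,1\}^\lambda$, where $k_0$ is the combined length of a message and a signature.
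\end{itemize}
For a payload $u$, define the latent $Y(\nu,u)$ in two steps.
\begin{enumerate}
\item Encode $u$ with the outer code, obtaining a symbol $\xi_I$ for each cell $I$. Write $r_Iv_{\xi_I}O_I$ in that cell.
\item For $i=1,2$ and $j\in S_i$, overwrite row $j$ with an encoding of $\PV_0(\nu)_j$ under $G_i$.
\end{enumerate}
To watermark $m$, draw a uniform nonce $\nu$ and set
\[
x=(m,\mathsf{Sign}(\nu)),\qquad \stag=\Delta_0\oplus\textstyle\bigoplus_{k}x_k\Delta_k .
\]
Output $Y(\nu,u)$ for $u=(x,\stag)$.

\subsubsection{Acceptance rule}
The input $y=0$ is rejected. Otherwise, form $\sqrt d\,y/(M\|y\|)$ and set to zero all entries of magnitude above $1$. Call the result $z\in[-1,1]^d$.

Call a latent $Y$ \emph{regular} if
\begin{gather*}
\big|\|Y\|^2-d\big|\le d^{2/3},\qquad \textstyle\sum_kY(k)^4\le4d,\\
\|Y\|_\infty\le\log d,\qquad \max_j\|Y_j\|\le2\sqrt n .
\end{gather*}
A Gaussian latent is regular w.o.p. Call row $j$ \emph{good} if $\ip{z_j}{Y_j}\ge2\kappa n$.

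Let $A(y)$ be the set of all pairs $(\nu,u)$ that satisfy the following conditions, with $Y=Y(\nu,u)$.
\begin{enumerate}
\item[(A1)] The signature and tag in $u$ are correct for $\nu$, and all header rows are typical.
\item[(A2)] $Y$ is regular and $\cos(y,Y)\ge\rho$.
\item[(A3)] For $i=1,2$, the set $S_i$ contains at least $n^{1/3}$ good rows.
\item[(A4)] In every layer, fewer than $\ell^{1/3}$ selected hints fail for one or more of the coordinatewise functions $zY$, $z^2$ and $Y^2$.
\end{enumerate}
Conditions (A3) and (A4) deliberately reject some inputs that are close to a sample. They make $A(y)$ computable by more than one search procedure. We will show that nobody can find the inputs they exclude.

\subsubsection{Decode}
\emph{Nonce search} uses a check hint $h$. For every row $j$ and symbol $\sigma$, it computes
\begin{equation}\label{eq:stat}
\hat\theta(j,\sigma)=\frac1{|h|}\sum_{(k_1,\dots,k_t)\in h}\ \prod_{a=1}^t z_j(k_a)(-1)^{c_\sigma(k_a)} .
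\end{equation}
The list for row $j$ contains the symbols with $\hat\theta(j,\sigma)\ge\gamma^t/2$. It is emptied if it has more than $n$ elements. List recovery for $\PV_0$ gives a set $\cN(h,y)$ of nonces.

\emph{Payload search} uses the coins of a nonce. For each cell $I$, it lists the symbols $\xi$ with $\cos(z_I,v_\xi O_I)\ge\rho-3\delta/2$. There are at most $L$ of them. It then runs list recovery for the outer code.

The circuit $\mathsf D$ runs payload search for every nonce in $\bigcup_j\cN(h_j,y)$. It outputs the resulting pairs that satisfy (A1)--(A4), sorted, without repetitions, and padded to a fixed length. $\mathsf{Decode}$ runs $pk$ and returns the messages in these pairs. Note that the search uses checks only for $G_1$.

\section{Security Analysis}

We need five facts about the components. Their proofs are deferred to Appendix~\ref{app}.

\begin{lemma}[Planting]\label{lem:plant}
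The distribution of $(G_1,h_1,\dots,h_\ell)$ is negligibly close to that of a uniform $G_1$ together with $\ell$ independent check hints for it.
\end{lemma}

\begin{lemma}[Typical headers]\label{lem:typical}
With a uniform matrix and uniform coins, a header row is typical w.o.p.
\end{lemma}

\begin{lemma}[Many good rows]\label{lem:rows}
Condition (A2) implies that $\ip zY\ge4\kappa d$, that $\cos(z,Y)\ge\rho-\delta/2$, and that at least $\kappa n$ rows are good.
\end{lemma}

\begin{lemma}[Payload search is complete]\label{lem:payload}
If $(\nu,u)$ satisfies (A2) and (A4), then payload search for $\nu$ finds $u$. This holds for every value of the coins.
\end{lemma}

\begin{lemma}[Either header suffices]\label{lem:nonce}
Let $i\in\{1,2\}$ and let $G_i$ be uniform. W.o.p.\ over $G_i$ and the pads, the following holds for every $y$. Except with probability $e^{-n^{\Omega(1)}}$ over a check hint $h$ for $G_i$, the set $\cN(h,y)$ contains every nonce occurring in $A(y)$. The exceptional set of hints depends only on $G_i$, the pads and $y$.
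\end{lemma}

Apply Lemma~\ref{lem:table} with one test per input $y$. W.o.p., a table $\mathcal T_i$ of check hints for $G_i$ has few exceptional hints for every $y$. In particular, it has a non-exceptional one. By Lemmas~\ref{lem:payload} and~\ref{lem:nonce}, trying all hints of \emph{either} table computes $A(y)$ exactly, on all inputs. The tables $\mathcal T_1,\mathcal T_2$ have polynomial size. They are used only in the proof, where reductions receive them as advice.

\subsection{Security Under IND1}
The adversary does not receive $pk$, so we can replace $F_K$ by a random function. The nonces are distinct w.o.p., and each sample then has fresh coins. By Lemma~\ref{lem:plant}, we can take $G_1$ to be uniform.

Using LPN, replace the vectors $G_is_a+e_a$ by uniform vectors, one at a time. The reduction knows $G_i$ and generates all other vectors itself. The header rows are now Gaussian. Each cell $r_Iv_{\xi_I}O_I$ has a uniform direction and a $\chi_b$ length, so it is Gaussian too. Thus the samples are independent Gaussian latents, whatever the messages.

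\subsection{Security Under REM4}

The issued nonces are distinct w.o.p. If $pk$ outputs a nonce that was never issued, the accompanying payload contains a signature forgery. So it suffices to prove the following claim for each fixed sample $Y^*=Y(\nu^*,u^*)$, and then take a union bound.

\smallskip\noindent\emph{Claim.} W.o.p., on the adversary's input $y$, the pairs output by $pk$ with nonce $\nu^*$ are exactly $\{(\nu^*,u^*)\}$ if $\cos(y,Y^*)\ge\rho$, and there are none otherwise.

\smallskip
A violation can be recognized efficiently from $pk$, $y$, $\nu^*$, $u^*$ and $Y^*$. We therefore give a sequence of hybrids in which the joint distribution of $pk$, all samples, $\nu^*$ and $u^*$ changes indistinguishably. In the last hybrid, w.o.p.\ no input violates the claim. The messages are chosen first, so all samples can be generated before the circuit is obfuscated. We suppress the negligible event that a table fails Lemma~\ref{lem:table}.

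\smallskip\noindent\textbf{Hybrid 0} is the real game.

\smallskip\noindent\textbf{Hybrid 1: view the planted checks as a sample.}
Draw $G_1$ uniformly, then its table $\mathcal T_1$, then an independent uniform seed $\alpha$. Let $h_1,\dots,h_\ell$ be the hints that $\alpha$ selects. For every value of $\alpha$, these are independent check hints. So by Lemma~\ref{lem:plant}, this hybrid is statistically close to Hybrid~0.

\smallskip\noindent\textbf{Hybrid 2: compute $A(y)$ exactly.}
Replace $\mathsf D$ by the circuit that tries all hints of $\mathcal T_1$.

To apply Lemma~\ref{lem:hide}, compute $A(y)$ and mark every hint $h$ for which $\cN(h,y)$ misses a nonce of $A(y)$. Marked hints are exceptional in the sense of Lemma~\ref{lem:nonce}, so each slot has fewer than $N$ of them. If $\mathsf D(y)\ne A(y)$, then $\alpha$ selects a marked hint in every slot. Lemma~\ref{lem:pv} lists all such seeds. The keys, the table and the samples are independent of $\alpha$, so they can serve as $\mathsf{aux}$.

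\smallskip\noindent\textbf{Hybrid 3: isolate the target.}
Split the circuit into two branches. The \emph{general branch} computes the pairs of $A(y)$ with $\nu\ne\nu^*$, using $\mathcal T_1$ and a PRF key punctured at $\nu^*$. The \emph{target branch} has $\omega^*=F_K(\nu^*)$ built in, and runs payload search with these coins directly. The computed function is unchanged, so iO applies.

Now replace $\omega^*$ by uniform coins, both in the circuit and in $Y^*$. This is indistinguishable by the security of the punctured PRF. All other samples can be generated with the punctured key.

\smallskip\noindent\textbf{Hybrid 4: allow only the issued payload.}
Write $u^*=(x^*,\stag^*)$. Since $\Delta_0$ is uniform, $\stag^*$ is independent of $\Delta_1,\dots,\Delta_{k_0}$, and hence so is $Y^*$. The tag test in the target branch is equivalent to
\begin{equation}\label{eq:tag}
\stag\oplus\stag^*=\textstyle\bigoplus_{k:\,x_k\ne x^*_k}\Delta_k .
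\end{equation}
Let $\sC^{(k)}$ use this test and also require that $x$ agree with $x^*$ in the first $k$ bits. It needs only $\Delta_{k+1},\dots,\Delta_{k_0}$.

Suppose $\sC^{(k-1)}(y)\ne\sC^{(k)}(y)$. Then payload search finds a payload that first differs from $x^*$ at bit $k$ and satisfies \eqref{eq:tag}. Each such payload determines $\Delta_k$ from the later strings. The search does not use the $\Delta$'s, so the possible values of $\Delta_k$ can be listed. Apply Lemma~\ref{lem:hide} with seed $\Delta_k$, for $k=1,\dots,k_0$ in turn.

The target branch can now output only $(\nu^*,u^*)$. This pair satisfies (A1) w.o.p., by Lemma~\ref{lem:typical}. By Lemma~\ref{lem:payload} and iO, we may replace the branch with the following rule:
\begin{quote}
Output $(\nu^*,u^*)$ exactly when $y$ and $Y^*$ satisfy (A2), (A3) and (A4).
\end{quote}
The rule contains $Y^*$ and the seeds $\alpha_1,\alpha_2,\beta_1,\dots,\beta_J$. It no longer contains the rotations, the radii or the header coins.

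\smallskip\noindent\textbf{Hybrid 5: remove (A4) from the target branch.}
The rotations and radii now occur only inside $Y^*$. So we may sample $Y^*$ as independent Gaussians outside its header rows. In particular, $Y^*$ is independent of $\beta_1,\dots,\beta_J$.

Remove the conditions for layers $l=J,J-1,\dots,1$ in this order. When we reach layer $l$, the seed $\beta_l$ occurs only in that layer's condition. Given $y$, $Y^*$ and $\beta_1,\dots,\beta_{l-1}$, we can mark the failing hints in each slot. If the condition is violated, then $\beta_l$ selects at least $\ell^{1/3}$ marked hints. Lemmas~\ref{lem:pv}--\ref{lem:hide} remove the condition.

\smallskip\noindent\textbf{Hybrid 6: hide header 1.}
Implement the general branch with $\mathcal T_2$ instead of $\mathcal T_1$. That branch still enforces both halves of (A3), so its function is unchanged and iO applies.

The experiment now contains no parity checks for $G_1$. The coins $s_a,e_a$ of the target's first header occur only inside $Y^*$. By LPN, we may replace the rows $S_1$ of $Y^*$ with Gaussian rows. The reduction receives $G_1$ from its challenger and takes $(G_2,\mathcal T_2)$ as advice.

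After this change, $Y^*$ is independent of $\alpha_1$. That seed occurs only in the condition on $S_1$ in the target branch. Suppose $y$ satisfies (A2). By Lemma~\ref{lem:rows}, the set $\Gamma$ of good rows outside $T_2$ has size at least $\kappa n-2n^{5/8}\ge\kappa n/2$. If the condition on $S_1$ is violated, every row hint selected by $\alpha_1$ fails for $\Gamma$. The set $\Gamma$ is computable without $\alpha_1$. So Lemmas~\ref{lem:pv}--\ref{lem:hide} remove the condition.

\smallskip\noindent\textbf{Hybrid 7: hide header 2.}
Switch the general branch back to $\mathcal T_1$, again by iO. This reveals nothing about the target's first header, which has already been replaced. By LPN for $G_2$, with $(G_1,\mathcal T_1)$ as advice, replace the rows $S_2$ of $Y^*$ with Gaussian rows.

Now $Y^*$ is a Gaussian latent independent of $\alpha_2$. Remove the condition on $S_2$ as in Hybrid~6, taking $\Gamma$ to be the set of all good rows.

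\smallskip
In the final hybrid, the target branch tests only (A2), and $Y^*$ is regular w.o.p. The branch therefore outputs $(\nu^*,u^*)$ exactly when $\cos(y,Y^*)\ge\rho$. The general branch never outputs $\nu^*$. There are polynomially many steps in total, so the claim follows. This proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}[Other distortion measures]
We may add any efficiently decidable condition on $(y,Y)$ to (A2) and to the REM4 game. The proof is unchanged.

For example, fix $r<1$ and $\rho<\sqrt{1-r^2}$, and require $\|y-Y\|\le r\sqrt d$. For regular $Y$, this implies $\cos(y,Y)\ge\rho$. An efficiently chosen perturbation then detaches $y$ from a sample exactly when its norm exceeds $r\sqrt d$, just as for white noise. The budget factor $\sqrt2$ in the comparison of \cite{lc1} becomes $1$.
\end{remark}

\section{Discussion}

\subsection{Binary Pseudorandom Codes}
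Define IND1 and REM4 on $\{\pm1\}^d$, with the uniform distribution in place of the Gaussian. Cosine at least $1-2p$ means relative Hamming distance at most $p$. Let $H$ denote binary entropy.

\begin{theorem}\label{thm:binary}
Under the assumptions of Section~\ref{sec:assume}, for all constants $0<p<1/2$ and $0<R<1-H(p)$, there is a binary scheme of rate $R$ that is IND1-secure and REM4-secure at threshold $1-2p$.
\end{theorem}
\begin{proof}
Put $\rho=1-2p$ and replace $C(\rho')$ by $1-H((1-\rho')/2)$ throughout. Take $M=P=1$ and $z=y$, and output $w_1$ as the header row. Use inner codewords in $\{\pm b^{-1/2}\}^b$, radii $r_I=\sqrt b$, and uniform diagonal sign matrices $O_I$. Each cell is then uniform.

The list bound for the inner code is needed only for points of the cube. In its construction, use the cube as the net and the Chernoff bound as the cap estimate. Every latent is regular. Lemma~\ref{lem:rows} holds without any truncation loss, and Lemma~\ref{lem:typical} needs only its bound on $\|V-\bar V\|$. The other lemmas and all hybrids are unchanged.
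\end{proof}

This rate is again optimal, by the converse for the binary symmetric channel.

\subsection{Limitations}
The REM4 proof builds the target sample into the detector. This is why messages must be chosen before the key. We do not prove security for messages that depend on $pk$. Prompts are unrestricted, because the adversary receives the latents themselves.

The sampling key and the unobfuscated circuit must remain secret, and the adversary must be efficient. A holder of $pk$ can of course recognize watermarked samples, so IND1 concerns observers without it. The LPN dimension is $\Theta(\log^2d)$, which limits security to quasi-polynomial time. The polynomials involved are large, and general-purpose iO is not practical. Finally, as in \cite{lc1,lc2}, attacks that exploit diffusion inversion are outside the model.

\section{Related Works}

\subsection{Watermarks and Pseudorandom Codes}
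Christ and Gunn \cite{cg} introduced PRCs and the LPN code with planted checks that our header adapts. Alrabiah et al.\ \cite{aacdg} obtained security against decoding oracles by re-encoding and checking the distance. Lee and Chang \cite{lc2} did so for Gaussian latents. D\"ottling et al.\ \cite{djkrw} obtain chosen-ciphertext security at constant rate in the standard model. In the last three works, the adversary's access to the decoder is through an oracle.

The closest earlier result is \cite{cggmw}. It tolerates unbounded adversaries who know the whole key, and it also handles edits. In both respects it is stronger than ours. Our result needs no permuted codes conjecture and reaches capacity. Public verification and unforgeability are studied in \cite{cg,fairoze,lss}. We are not aware of an earlier efficient scheme that combines a public detector with the optimal rate.

\subsection{Codes for Bounded Channels}
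Lipton \cite{lipton} used a secret permutation to reduce adversarial errors to random ones. Guruswami and Smith \cite{gs} carry such randomness in control blocks at hidden positions, and our layout follows theirs. Their channels are oblivious or weaker than the decoder. Micali, Peikert, Sudan and Wilson \cite{mpsw} allow a public decoder by combining signatures with list decoding, and so inherit the rate of an efficiently list-decodable code. Our outer decoder never has to cope with unevenly spread errors, because the adversary cannot find them.

\subsection{Proof Techniques}
Puncturing and unreachable triggers are due to Sahai and Waters \cite{sw}. Lemma~\ref{lem:hide} is in the spirit of subspace-hiding obfuscation \cite{zhandry}. Hybrid~4 plays the role of splittable signatures \cite{klw}. Ta-Shma and Zuckerman \cite{tz} studied samplers whose bad seeds can be listed, and Holmgren, Lombardi and Rothblum \cite{hlr} used list recovery to make bad challenges enumerable. The table of checks is an analogue of the Aharonov--Regev certificate \cite{ar}. The second header follows the two-key idea of Naor and Yung \cite{ny}.

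\section{Conclusion}
Assuming iO, injective pseudorandom generators and subexponential LPN, a latent watermark can have a public detector and still attain the trade-off between payload and distortion imposed by white noise. Two questions remain: whether messages may depend on the published detector, and whether a lighter primitive can replace iO.

\section{Ethics Considerations}
This work is theoretical and presents no attack on a deployed system. A large hidden payload could carry identifying information, and a public detector would reveal it to anyone. Providers should take this into account when choosing what to embed.

\appendices
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:pv}}
Work over $\F_{N_0}$ and fix an irreducible polynomial $E$ of degree $\lambda$. Let $a=\lceil N_0^{1/10}\rceil$, and choose a constant $r$ with $a^r>N_0N$. View a seed as a polynomial $f$ of degree less than $\lambda$, and put $f_i=f^{a^{i-1}}\bmod E$. The symbol at $x\in\F_{N_0}$ is $(f_1(x),\dots,f_r(x))$, so $Q=N_0^r$.

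By linear algebra, find a nonzero polynomial $\Phi$ in $r$ variables, with individual degrees less than $a$, that vanishes on all listed symbols. The polynomial $\Phi(f_1,\dots,f_r)$ has degree less than $ra\lambda<N_0^{1/3}$. So it is zero whenever $f$ meets $N_0^{1/3}$ lists.

Such an $f$ is then a root, in the field $\F_{N_0}[X]/E$, of $\Phi(U,U^a,\dots,U^{a^{r-1}})$. This is a nonzero polynomial in $U$ of degree less than $a^r$. In characteristic two, both $E$ and the roots can be found in deterministic polynomial time.\hfill$\square$

\subsection{The Inner Code}
Take a $\delta$-net of the unit sphere of $\mathbb R^b$ with $2^{O(b)}$ points, for example a normalized grid. Draw the at most $2^{R_1b}$ codewords uniformly from the sphere.

A spherical cap with cosine threshold $\rho'=\rho-3\delta$ has measure at most $2^{-C(\rho')b+O(1)}$. So a given cap contains more than $L$ codewords with probability at most $2^{-(C(\rho')-R_1)bL+O(L)}$. For a large constant $L$, with probability at least $1/2$ no cap centered on a net point does so.

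This can be checked in time $2^{O(b)}=d^{O(1)}$, and $\mathsf{KeyGen}$ repeats the draw up to $d$ times. Moving an arbitrary unit vector to its nearest net point gives the bound at threshold $\rho-2\delta$.

\subsection{Proof of Lemma~\ref{lem:plant}}
Let $B(s)=\frac1n\sum_k(-1)^{(Gs)_k}$. Expanding the indicator of $W(G)$ in characters gives, for every $\zeta\in\mathbb R^n$,
\begin{equation}\label{eq:fourier}
\sum_{\mathbf k\in W(G)}\prod_{a=1}^t\zeta(k_a)=\frac{n^t}{2^g}\sum_{s\in\F_2^g}\Big(\frac{\ip{\zeta}{(-1)^{Gs}}}{n}\Big)^{t}.
\end{equation}
Call $G$ \emph{balanced} if $|B(s)|\le n^{-1/3}$ for all $s\ne0$. For balanced $G$, taking $\zeta=\mathbf 1$ gives
\begin{equation}\label{eq:W}
1\le |W(G)|\,2^gn^{-t}\le1+\varepsilon_0,
\end{equation}
where $\varepsilon_0=2^gn^{-t/3}$ is negligible.

There are $k_1^*=\ell\lceil n^{1/4}\rceil$ planted tuples, and they involve at most $\sqrt n$ rows of $G$. The other rows are independent and uniform. So the planted $G$ is balanced w.o.p., by Hoeffding's inequality and a union bound over $s$.

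Fix a balanced $G$ and a sequence of $k_1^*$ tuples in $W(G)$. Its probability under planting is at most $n^{-tk_1^*}2^{-ng+gk_1^*}$. Its probability when $G$ is drawn first is $2^{-ng}|W(G)|^{-k_1^*}$. By \eqref{eq:W}, the first is at most $(1+\varepsilon_0)^{k_1^*}$ times the second. The statistical distance is therefore negligible.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:typical}}
W.o.p.\ $s_1,\dots,s_P$ are linearly independent. Then, over a uniform $G$, the $w_a$ are independent and uniform. The squared coordinate errors between the output and $V$ are independent and subexponential, with mean at most $\kappa^2/16$. So the output is within $\kappa\sqrt{n/8}$ of $V$ w.o.p.

Also, w.o.p.\ each $e_a$ has weight at most $2\eta n$. Hence $\|V-\bar V\|\le2\sqrt{2P\eta n}=\kappa\sqrt n/2$. The triangle inequality completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rows}}
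Scale $y$ so that $\|y\|^2=d$. The set $S$ of zeroed coordinates has size at most $d/M^2$. By Cauchy--Schwarz and regularity, $\|Y_S\|^2\le\sqrt{4d|S|}\le2d/M$. Therefore
\[
M\ip zY\ge\rho\sqrt d\,\|Y\|-\sqrt d\,\|Y_S\|\ge(\rho-\delta/4-o(1))d .
\]
Together with $\|z\|\le\sqrt d/M$, this proves the first two statements.

Each row contributes at most $2n$ to $\ip zY$. The rows that are not good contribute at most $2\kappa n^2$ in total. So at least $\kappa n$ rows are good.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:payload}}
Let $f$ be one of $zY$, $z^2$ and $Y^2$. By regularity, $\|f\|_2^2\le4d$ and $\|f\|_\infty\le\log^2d$ on the whole latent.

Fix a layer whose parts have length $p_l$, so that $\mu=\min(p_l,s_0)$. Sum the bound in \eqref{eq:disc} over the segments that do not fail, using Cauchy--Schwarz. Use the trivial bound $s_0\|f\|_\infty$ on the fewer than $\ell^{1/3}$ others. The total discrepancy of the layer is at most
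\[
d\sqrt{8/\mu}+(\ell s_0^{2/3}+\ell^{1/3}s_0)\log^2d\le d\big(\sqrt{8/p_l}+d^{-\Omega(1)}\big).
\]
When a part splits, the average of $f$ on each half differs from its average on the part by the left total minus the right total, divided by $p_l$, up to sign. So the mean absolute change in this layer is at most $\sqrt{8/p_l}+d^{-\Omega(1)}$.

Sum over the layers, where $p_l\ge2b$. The mean absolute difference between a cell's average and the global average is $O(b^{-1/2})=o(1)$. By Markov's inequality, in all but an $o(1)$ fraction of the cells, all three averages are within $o(1)$ of their global values.

The global values are bounded below by positive constants, by Lemma~\ref{lem:rows} and Cauchy--Schwarz. Hence these cells have $\|Y_I\|^2\ge b/2$ and $\cos(z_I,Y_I)\ge\rho-\delta$.

The headers overwrite at most $4n^{13/8}$ coordinates, and so touch an $o(1)$ fraction of the $n^2/b$ cells. In every remaining cell, $Y_I$ is a rounded positive multiple of $v_{\xi_I}O_I$, so $\xi_I$ is listed. The outer codeword of $u$ thus meets more than a $1-\delta$ fraction of the lists, and is found.\hfill$\square$

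\subsection{Proof of Lemma~\ref{lem:nonce}}
Write $w_{\sigma,s}=(-1)^{G_is+c_\sigma}$. By Hoeffding's inequality and a union bound, w.o.p.\ any two of these words with distinct indices have normalized inner product at most $n^{-1/3}$ in magnitude. In particular, $G_i$ is balanced. Fix such $G_i$ and pads.

Fix $y$ and a row $j$, and let $\hat z(\sigma,s)=\ip{z_j}{w_{\sigma,s}}/n$. Let $\Lambda$ be the set of indices with $|\hat z|\ge2n^{-1/6}$. Bounding the largest eigenvalue of the Gram matrix of these words gives
\[
4|\Lambda|n^{-1/3}\le\sum_{\Lambda}\hat z^2\le1+|\Lambda|n^{-1/3}.
\]
So $\sum_\Lambda\hat z^t\le\sum_\Lambda\hat z^2\le4/3$. The other indices contribute at most $|\Sigma|2^g(2n^{-1/6})^t$, which is negligible. Thus $\sum_{\sigma,s}\hat z(\sigma,s)^t\le2$.

By \eqref{eq:fourier} and \eqref{eq:W}, the statistic \eqref{eq:stat} has expectation
\[
\theta(j,\sigma)=(1-o(1))\sum_s\hat z(\sigma,s)^t .
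\]
Every term is nonnegative because $t$ is even, and $\sum_\sigma\theta(j,\sigma)\le2$.

Call $h$ exceptional if $|\hat\theta(j,\sigma)-\theta(j,\sigma)|>\gamma^t/8$ for some $j$ and $\sigma$. By Hoeffding's inequality, this has probability at most $2n|\Sigma|\exp(-n^{1/20}/128)$. For a non-exceptional $h$, every listed symbol has $\theta\ge3\gamma^t/8$. So each list has at most $6\gamma^{-t}\le n$ elements, and none is emptied.

Now let $(\nu,u)\in A(y)$, and let $j\in S_i$ be a good row. Since the row is typical, $\ip{z_j}{\bar V}\ge\kappa n$. So some $a$ has $\ip{z_j}{\bar w_a}\ge\gamma n$. For $\sigma=\PV_0(\nu)_j$, this gives $\theta(j,\sigma)\ge(1-o(1))\gamma^t$, and $\sigma$ is listed.

By (A3), this happens in at least $n^{1/3}$ rows. Lemma~\ref{lem:pv} then gives $\nu\in\cN(h,y)$.\hfill$\square$

\end{document}
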